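# Feasible Sets on Which Levitin-Polyak Well-Posedness Passes from Scalar to Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimensions, a continuous, monotone and cone-convex vector equilibrium problem is Levitin-Polyak well-posed whenever all its linear scalarizations are. We ask on which closed convex feasible sets of a reflexive Banach space this holds for all such bifunctions defined on the whole space. If there are at least two criteria and the dual cone has a norm compact base, the answer is exactly the weakly locally compact sets with a certain cancellation property. For uniquely solvable scalarizations, the exact condition is then weak local compactness alone. On every feasible set that is not weakly locally compact, we construct a problem whose solution set is unbounded although its scalarizations have unique solutions and a common linear error bound. In Hilbert spaces we also settle the case of a noncompact base, where the exact condition is local compactness in norm.

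**Keywords:** Vector equilibrium problems; Levitin-Polyak well-posedness; Scalarization; Weak local compactness

## 1 Introduction and preliminaries

The theory of well-posedness goes back to Tykhonov [13], and to Levitin and Polyak [9], who allowed approximate solutions to be slightly infeasible. Li and Li [10] and Peng, Wang and Zhao [11] carried the latter notion over to vector equilibrium problems. Using the recession analysis of Flores-Bazán [7], Wang [14, Theorem 2.2] proved that a monotone, cone-convex problem in finite dimensions is Levitin-Polyak (LP) well-posed if every linear scalarization has a nonempty compact solution set. In finite dimensions this hypothesis says precisely that every scalarization is LP well-posed.

Related scalar criteria were given by Deng [5] for the well-posedness of convex vector optimization, and by Huang, Fang and Yang [8] for the compactness of solution sets of finite dimensional vector variational inequalities. In reflexive spaces, Zhong, Huang and Cho [15] characterized nonempty bounded solution sets by recession cones. Results of that kind usually assume that the barrier cone of the feasible set has interior points (see [1]), and they do not give norm convergence of approximate solutions.

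In this paper, we determine how far finite dimensionality can be weakened in Wang's theorem, for bifunctions defined on the whole space. We give necessary and sufficient conditions on the feasible set for LP well-posedness to pass from the scalarizations to the vector problem. Corollary 2.1 does this in reflexive spaces when the dual cone has a norm compact base. Corollary 2.2 does it in Hilbert spaces without that restriction. The boundary is delicate: in $\mathbb R\times\ell_2$, with two criteria, the implication holds on the cone $\{(s,\xi):\xi\ge0,\ \sum\xi_i\le s\}$ and fails on $\{(s,\xi):\sum|\xi_i|\le s\}$. We know of no earlier characterization of this implication.

Throughout, $X$ is a real reflexive Banach space with closed unit ball $B$, and $X_0\subseteq X$ is nonempty, closed and convex. We write $d_A$ for the distance to a set $A$ and $\rightharpoonup$ for weak convergence. Every such $X_0$ has the form $\{x:g(x)\in K\}$ used in [14], with $g=-d_{X_0}$ and $K=\mathbb R_+$.

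Let $Z$ be a real Banach space with $\dim Z\ge2$, let $C\subset Z$ be a pointed closed convex cone, and let $e\in\operatorname{int}C$. The base
$$C^{*0}=\{\lambda\in Z^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
of the dual cone is convex, bounded and weak\* compact. It is norm compact if $\dim Z<\infty$. A vector $z$ lies in $C$ if and only if $\lambda(z)\ge0$ for all $\lambda\in C^{*0}$.

**Definition 1.1.** A mapping $h:X\times X\to Z$ is *admissible* if it is continuous, $h(x,x)=0$, $h(x,y)+h(y,x)\in-C$, and $h(x,\cdot)$ is $C$-convex, for all $x,y\in X$. The last condition means that $\lambda h(x,\cdot)$ is convex for every $\lambda\in C^{*0}$.

For admissible $h$ and $\lambda\in C^{*0}$, consider the problems

$$\text{(VEP)}\qquad\text{find }\bar x\in X_0\text{ such that }h(\bar x,y)\notin-\operatorname{int}C\quad\forall y\in X_0,$$
$$(EP_\lambda)\qquad\text{find }\bar x\in X_0\text{ such that }\lambda h(\bar x,y)\ge0\quad\forall y\in X_0.$$

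Their solution sets are denoted by $\bar X$ and $\bar X_\lambda$.

**Definition 1.2.** A sequence $\{x_n\}\subset X$ is *approximating* for (VEP) if there are positive numbers $\epsilon_n\to0$ with
$$d_{X_0}(x_n)\le\epsilon_n,\qquad h(x_n,y)+\epsilon_ne\notin-\operatorname{int}C\quad\forall y\in X_0.$$
(VEP) is *LP well-posed* if $\bar X\ne\emptyset$ and every approximating sequence has a subsequence converging in norm to a point of $\bar X$.

Both definitions also apply to real-valued bifunctions, with $C=\mathbb R_+$ and $e=1$. By continuity, a norm limit of an approximating sequence is always a solution. An LP well-posed problem has a compact solution set.

In infinite dimensions, compactness of the sets $\bar X_\lambda$ is too weak a hypothesis. For example, take $h(x,y)=\sum_n n^{-1}(y_n^2-x_n^2)\,e$ on the unit ball of $\ell_2$. The statement to be extended is therefore the following.

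**Definition 1.3.** The pair $(X_0,C)$ has property (T) if, for every admissible $h$, LP well-posedness of all the problems $(EP_\lambda)$ implies LP well-posedness of (VEP). It has property (T$_1$) if this implication holds for all admissible $h$ such that every $\bar X_\lambda$ is a singleton.

**Definition 1.4.**

(i) $X_0$ has property (W) if it is locally compact in the relative weak topology.

(ii) $X_0$ has the *cancellation property* (P) if the following holds. Whenever $x_n,y_n\in X_0$, $\{x_n\}$ is bounded, $0<\sigma_n\to0$, and $\{x_n+\sigma_ny_n\}$ converges in norm, the sequence $\{x_n\}$ has a norm convergent subsequence.

All four properties are invariant under translation of $X_0$ and equivalent renorming of $X$.

We use the following known facts.

**Lemma 1.1.** *Let $h$ be admissible, $x\in X$ and $\epsilon\ge0$. Then $h(x,y)+\epsilon e\notin-\operatorname{int}C$ for all $y\in X_0$ if and only if some $\lambda\in C^{*0}$ satisfies $\lambda h(x,y)\ge-\epsilon$ for all $y\in X_0$. In particular, $\bar X=\bigcup_\lambda\bar X_\lambda$.*

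This follows by separating the convex set $h(x,X_0)+\epsilon e+C$ from $-\operatorname{int}C$.

**Lemma 1.2** (see [3]). *Let $f$ be a real admissible bifunction, and let $D\subseteq X$ be nonempty, closed and convex. Then*
$$\{x\in D:f(x,y)\ge0\ \ \forall y\in D\}=\{x\in D:f(y,x)\le0\ \ \forall y\in D\}.$$
*This set is convex, and it is nonempty if $D$ is bounded.*

**Lemma 1.3** (see [2, 6, 12]).

*(i) Every point in the weak closure of a bounded subset of a reflexive space is the weak limit of a sequence from that subset.*

*(ii) Every normalized weakly null sequence has a basic subsequence with basis constant at most $2$.*

*(iii) A reflexive space has an equivalent norm whose square is Gateaux differentiable.*

*(iv) The derivative of a continuous, convex, Gateaux differentiable function on $X$ is monotone, locally bounded and norm-to-weak continuous.*

## 2 Main results

We first prove that our conditions are sufficient. We then construct a counterexample on every set that violates one of them. The sequential condition in the first lemma is familiar from the theory of well-positioned sets [1].

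**Lemma 2.1.** *Property (W) fails if and only if there are $y_n\in X_0$ with $\|y_n\|\to\infty$ and $y_n/\|y_n\|\rightharpoonup0$.*

**Proof.** The existence of such a sequence is invariant under translation. Suppose it exists and $0\in X_0$. For each $R>0$, the points $Ry_n/\|y_n\|$ eventually lie in $X_0$ and tend weakly to $0$. So no weak neighborhood of $0$ in $X_0$ is bounded.

Conversely, suppose that $0\in X_0$ has no weakly compact neighborhood in $X_0$. By reflexivity, $V\cap X_0$ is unbounded for every closed convex weak neighborhood $V$ of $0$. Also, $y/\|y\|\in V$ whenever $y\in V$ and $\|y\|\ge1$. Hence $(0,0)$ lies in the weak closure of
$$\{(y/\|y\|,\,1/\|y\|):y\in X_0,\ \|y\|\ge1\},$$
and Lemma 1.3(i) gives the sequence. □

**Lemma 2.2.** *Let (W) hold and let $h$ be admissible. Let $\lambda_n\to\lambda$ in norm in $C^{*0}$, and let $\bar X_\lambda$ be nonempty and bounded. Suppose that $d_{X_0}(x_n)\to0$, that $0\le\delta_n\to0$, and that for each $y\in X_0$,*
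$$\lambda_nh(y,x_n)\le\delta_n(1+\|x_n-y\|)\quad\text{for all large }n.$$
*Then $\{x_n\}$ is bounded, and the limits of its weakly convergent subsequences lie in $\bar X_\lambda$.*

**Proof.** We first show that
$$w_n\rightharpoonup w\quad\Longrightarrow\quad\lambda h(y,w)\le\liminf_n\lambda_nh(y,w_n).\tag{1}$$
Choose $s\in(0,1)$ so small that $h(y,\cdot)$ is bounded on the points $v_n=w+s(w_n-w)$. Then $(\lambda_n-\lambda)h(y,v_n)\to0$. Weak lower semicontinuity of $\lambda h(y,\cdot)$ and convexity of $\lambda_nh(y,\cdot)$ give
$$\lambda h(y,w)\le\liminf_n\lambda_nh(y,v_n)\le(1-s)\lambda h(y,w)+s\liminf_n\lambda_nh(y,w_n).$$
This proves (1).

Suppose that, along a subsequence, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup d$. Lemma 2.1, applied to nearest points in $X_0$, gives $d\ne0$. Fix $\bar x\in\bar X_\lambda$ and $t>0$, and put
$$\theta_n=t/\|x_n\|,\qquad w_n=(1-\theta_n)\bar x+\theta_nx_n.$$
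Then $w_n\rightharpoonup\bar x+td$, and this limit lies in $X_0$ because $d_{X_0}(w_n)\to0$. For $y\in X_0$ and large $n$,
$$\lambda_nh(y,w_n)\le(1-\theta_n)\lambda_nh(y,\bar x)+\theta_n\delta_n(1+\|x_n-y\|).\tag{2}$$
The right side tends to $\lambda h(y,\bar x)\le0$. By (1) and Lemma 1.2, $\bar x+td\in\bar X_\lambda$ for all $t>0$, a contradiction.

So $\{x_n\}$ is bounded. The last assertion now follows from (1) and Lemma 1.2. □

**Theorem 2.1.** *Let $C^{*0}$ be norm compact and let (W) hold. Let $h$ be admissible, and let every $(EP_\lambda)$ be LP well-posed. If (P) holds, or if every $\bar X_\lambda$ is a singleton, then (VEP) is LP well-posed.*

**Proof.** Assume $0\in X_0$. By Lemma 1.1, $\bar X\neq\emptyset$. Suppose that an approximating sequence $\{x_n\}$ has no convergent subsequence. Lemma 1.1 and monotonicity give $\lambda_n\in C^{*0}$ with
$$\lambda_nh(y,x_n)\le\epsilon_n\quad\forall y\in X_0.\tag{3}$$
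Passing to a subsequence, let $\lambda_n\to\lambda$ in norm. The set $S=\bar X_\lambda$ is nonempty, compact and convex. By Lemma 2.2, we may assume that $x_n\rightharpoonup\bar x\in S$. Choose $x_n'\in X_0$ with $\|x_n-x_n'\|\le\epsilon_n$.

*Step 1: separation.* We claim that, for some $\tau>0$ and all large $n$,
$$\|x_n'+\tau y-a\|\ge\tau\qquad\forall y\in X_0,\ a\in S.\tag{4}$$
Otherwise there are $n_1<n_2<\cdots$ and $y_j\in X_0$ with $d_S(x'_{n_j}+y_j/j)<1/j$. Since $S$ is compact, a subsequence of $\{x'_{n_j}+y_j/j\}$ converges. This is impossible under (P). If instead $S=\{\bar x\}$, then
$$y_j/j\rightharpoonup0,\qquad\liminf_j\|y_j/j\|=\liminf_j\|x'_{n_j}-\bar x\|>0.$$
This contradicts (W), by Lemma 2.1. So (4) holds.

Separating the convex set $x_n'+\tau X_0-S$ from the open ball of radius $\tau$, we obtain $p_n\in X^*$ with $\|p_n\|=1$ and $p_n\ge\tau$ on that set. Consequently there is a constant $M$ such that
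$$p_n(x_n'-a)\ge\tau\quad\forall a\in S,\qquad p_n(y)\ge-M\quad\forall y\in X_0.\tag{5}$$

*Step 2: a tilted scalar problem.* Put $\eta_n=\epsilon_n+\|\lambda_n-\lambda\|$ and $\delta_n=\sqrt{\eta_n}$. The square root is used as in the Brøndsted-Rockafellar argument [4]. By Lemma 1.2, there is $u_n\in X_0\cap nB$ with
$$\lambda h(u_n,y)\ge\delta_np_n(y-u_n)\tag{6}$$
for all $y\in X_0\cap nB$. For these $y$, monotonicity gives $\lambda h(y,u_n)\le\delta_n\|y-u_n\|$. So $\{u_n\}$ is bounded by Lemma 2.2.

Thus $\|u_n\|<n$ for large $n$, and convexity extends (6) to all $y\in X_0$. By (5),
$$\lambda h(u_n,y)\ge-\delta_n(M+\|u_n\|)\quad\forall y\in X_0.$$
Hence $\{u_n\}$ is approximating for $(EP_\lambda)$, and we may assume that $u_n\to\bar u\in S$ in norm. By (5) again, $p_n(x_n'-u_n)\ge\tau/2$ for large $n$.

*Step 3: comparison near $\bar u$.* Choose $\rho,M_1>0$ with $\|h\|\le M_1$ on $(\bar u+2\rho B)\times(\bar u+2\rho B)$. The convex functions $\lambda h(u,\cdot)$, $u\in\bar u+\rho B$, then have a common Lipschitz constant $L$ on $\bar u+\rho B$. Fix $s\in(0,1)$ so small that
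$$v_n=u_n+s(x_n-u_n),\qquad v_n'=u_n+s(x_n'-u_n)$$
lie in $\bar u+\rho B$ for large $n$. By convexity and (3), $\lambda_nh(u_n,v_n)\le s\epsilon_n$. Taking $y=v_n'\in X_0$ in (6), we get
$$\tfrac12s\tau\sqrt{\eta_n}\le\lambda h(u_n,v_n')\le\lambda_nh(u_n,v_n)+M_1\|\lambda_n-\lambda\|+L\epsilon_n\le(1+M_1+L)\eta_n.$$
This is impossible, since $0<\eta_n\to0$. □

The next lemma turns an example with two criteria into an example for any ordering cone.

**Lemma 2.3.** *Let $f_0,f_1$ be real admissible bifunctions, and put $f_t=(1-t)f_0+tf_1$. There is an admissible $h:X\times X\to Z$ with*
$$\{\lambda h:\lambda\in C^{*0}\}=\{f_t:0\le t\le1\}.$$

**Proof.** Take $z\notin\mathbb Re$. Since $C$ is pointed, $\lambda(z)$ is not constant on $C^{*0}$. Its range is therefore an interval $[a,b]$ with $a<b$. The vectors $c_1=(z-ae)/(b-a)$ and $c_0=e-c_1$ lie in $C$, and $h=f_0c_0+f_1c_1$ has the required properties. □

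**Theorem 2.2.** *Suppose that (W) fails. Then there is an admissible $h$ with the following properties.*

*(i) Every $(EP_\lambda)$ has a unique solution $x_\lambda$, and for all $x\in X$ and $\epsilon\ge0$,*
$$\lambda h(x,y)\ge-\epsilon\quad\forall y\in X_0\qquad\Longrightarrow\qquad\|x-x_\lambda\|\le3\epsilon.$$

*(ii) $\bar X$ is unbounded.*

*In particular, (T$_1$) fails.*

**Proof.** We prescribe an unbounded family of points $x(t)$ by equations that are affine in $t$. Distant points of $X_0$ are then used to enforce these equations.

*Step 1: coordinates.* Assume $0\in X_0$ and put $R_i=4^i\,i!$. By Lemmas 2.1 and 1.3(ii), there is a normalized basic sequence $\{u_i\}$ with basis constant at most $2$ and with $R_iu_i\in X_0$. Let $E$ be its closed span. Extend the coordinate functionals to $\xi_i\in X^*$ with $\|\xi_i\|\le4$.

Take a countable set of unit functionals norming $E$, compose them with the basis projections, and extend them to $X$ with the same norms. This gives a countable set $Q\subset X^*$. Each $q\in Q$ has norm at most $2$ and vanishes at all but finitely many $u_i$, and
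$$\|w\|\le\sup_{q\in Q}q(w)\quad\forall w\in E.\tag{7}$$

*Step 2: the intended solutions.* Put $\tau_k=4^{-k}$. For $t\in[0,1]$, define
$$x(t)=\sum_{k\ge1}\left(\frac{2^{-k}\tau_k}{t+\tau_k}\,u_{3k-2}+\frac{2^kt\tau_k}{(t+\tau_k)^2}\,u_{3k-1}\right).$$
The first coefficient is at most $2^{-k}$. The second is zero for $t=0$ and at most $2^{-k}/t$ for $t>0$. So the series converges absolutely.

The coefficient of $u_i$ lies in $[0,2^i]$, and $\sum_i2^i/R_i\le1$. Hence $x(t)\in X_0$. Moreover,
$$\|x(\tau_k)\|\ge\tfrac14\,\xi_{3k-1}(x(\tau_k))=2^{k-4}.\tag{8}$$

For $k\ge1$ and $q\in Q$, consider the following functions of $(t,x)$:
$$\begin{gathered}(t+\tau_k)\xi_{3k-2}(x)-2^{-k}\tau_k,\qquad\tau_k(t+\tau_k)\xi_{3k-1}(x)-t\,\xi_{3k-2}(x),\\ \xi_{3k}(x),\qquad q(x)-\sum_iq(u_i)\xi_i(x).\end{gathered}\tag{9}$$
Each such function $r$ is separately affine in $t$ and in $x$, and $r(t,x(t))=0$. Thus $r(t,x)=a_t(x-x(t))$ with $a_t\in X^*$. In each case $a_t(u_i)=0$ for all $i$ beyond an index independent of $t$. Rescale each function by a positive constant so that $\|a_t\|\le1$ and $|r(t,0)|\le1$ for $t\in[0,1]$.

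List these functions and their negatives in a sequence $r_n(t,x)=a_{n,t}(x-x(t))$, in which each of them occurs infinitely often. By inserting zero functions into the list, we can arrange that
$$a_{n,t}(u_{3m})=0\quad\text{for }m\ge n,\ t\in[0,1].\tag{10}$$

*Step 3: the bifunctions.* Define
$$f_t(x,y)=\sum_{n\ge1}\frac{\xi_{3n}(x)\,r_n(t,y)-\xi_{3n}(y)\,r_n(t,x)}{n!}+d_E(y)-d_E(x).$$
The series converges uniformly on bounded sets. Each $f_t$ is convex in $y$ and satisfies $f_t(x,y)=-f_t(y,x)$, so it is admissible. Also, $f_t=(1-t)f_0+tf_1$. Let $h$ be given by Lemma 2.3.

Fix $t$, and write $v=x-x(t)$ and $w=y-x(t)$. Since $x(t)\in E$ and $\xi_{3n}(x(t))=0$, we have
$$f_t(x,y)=\omega(v,w)+d_E(w)-d_E(v),$$
where $\omega$ is the bounded bilinear form
$$\omega(v,w)=\sum_n\frac{\xi_{3n}(v)a_{n,t}(w)-\xi_{3n}(w)a_{n,t}(v)}{n!}.$$
In particular, $f_t(x(t),y)=d_E(y)\ge0$. So $x(t)$ solves the problem with bifunction $f_t$, and (8) proves (ii).

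*Step 4: the error bound.* Suppose that $f_t(x,y)\ge-\epsilon$ for all $y\in X_0$. Taking $y=x(t)$ gives $d_E(v)\le\epsilon$. Taking $y=R_{3m}u_{3m}$ gives
$$R_{3m}\,\omega(v,u_{3m})\ge\omega(v,x(t))-\epsilon.$$
Since $m!/R_{3m}\to0$, it follows that $\liminf_m m!\,\omega(v,u_{3m})\ge0$. On the other hand, (10) yields
$$\big|m!\,\omega(v,u_{3m})+a_{m,t}(v)\big|\le4\|v\|\sum_{n>m}\frac{m!}{n!}\le\frac{4\|v\|}{m}.$$
Hence $\limsup_mr_m(t,x)\le0$. Every function in (9) occurs infinitely often with both signs, so all of them vanish at $(t,x)$.

The first three families in (9) now give $\xi_i(v)=0$ for all $i$. The fourth then gives $q(v)=0$ for all $q\in Q$. By (7), every $w\in E$ satisfies
$$\|w\|\le\sup_{q\in Q}q(w-v)\le2\|w-v\|,$$
and so $\|v\|\le3\|w-v\|$. Therefore $\|v\|\le3d_E(v)\le3\epsilon$. The case $\epsilon=0$ gives uniqueness. □

**Theorem 2.3.** *Suppose that (P) fails. Then there is an admissible $h$ such that every $(EP_\lambda)$ is LP well-posed and $\bar X$ is compact, but (VEP) is not LP well-posed. In particular, (T) fails.*

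**Proof.** Take $x_n,y_n,\sigma_n$ violating (P). Thus $c_n=x_n+\sigma_ny_n$ converges, while the bounded sequence $\{x_n\}$ has no convergent subsequence. After passing to a subsequence and translating, we may assume that $x_n\rightharpoonup0\in X_0$ and $\sigma_n\le1/2$. Renorm $X$ as in Lemma 1.3(iii). Put
$$S=\overline{\operatorname{conv}}\,\{0,c_1,c_2,\dots\},\qquad A=(S\times\{0\})\cup\{(x_n,\sigma_n):n\ge1\},\qquad D=\overline{\operatorname{conv}}\,A.$$
The set $S$ is norm compact. The sets $A$ and $D$ are weakly compact subsets of $X\times\mathbb R_+$. Define the Moreau-type envelope
$$\varphi(x)=\min_{(z,b)\in D}\big(b+\tfrac12\|x-z\|^2\big).$$
It is convex, continuous and nonnegative, with $\varphi(0)=0$ and $\varphi(x_n)\le\sigma_n$.

Let $(z,b)$ attain the minimum at $x$. The Gateaux differentiable function $b+\frac12\|\cdot-z\|^2$ majorizes $\varphi$ and agrees with it at $x$. Hence $\varphi$ is Gateaux differentiable at $x$ with the same derivative, and
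$$\|\varphi'(x)\|=\|x-z\|\le\sqrt{2\varphi(x)},\qquad\langle\varphi'(x),x\rangle\ge\varphi(x)\ge0.\tag{11}$$
By Lemma 1.3(iv), the bifunctions
$$f_0(x,y)=\langle\varphi'(x),y-x\rangle,\qquad f_1(x,y)=\|y\|-\|x\|$$
are admissible. Let $h$ be given by Lemma 2.3.

The point $0$ solves every scalar problem. For $t>0$, (11) gives $f_t(x,0)\le-t\|x\|$. So the problem with bifunction $f_t$ is LP well-posed, and $0$ is its only solution.

For $t=0$, suppose that $f_0(x,y)\ge-\epsilon$ for all $y\in X_0$, where $\epsilon<1$. Let $p=\varphi'(x)$, and let $(z,b)$ be as above. By the first order optimality condition, $(z,b)$ maximizes the linear functional $(z',b')\mapsto p(z')-b'$ on $D$.

Suppose that $z\notin S$. By the Krein-Milman theorem, the face of maximizers has an extreme point outside $S\times\{0\}$. This point is extreme in $D$, so it lies in $A$ by Milman's converse theorem. It is therefore some $(x_n,\sigma_n)$. Comparing it with $(c_n,0)\in D$, we obtain
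$$p(x_n)-\sigma_n\ge p(c_n)=p(x_n)+\sigma_np(y_n).$$
Thus $p(y_n)\le-1$. By (11), $f_0(x,y_n)\le-1$, a contradiction.

Hence $z\in S$. Taking $y=0$ and using (11), we get $\varphi(x)\le\epsilon$, and so $d_S(x)\le\sqrt{2\epsilon}$. Since $S$ is compact, the problem with bifunction $f_0$ is LP well-posed. Its solution set is compact and equals $\bar X$.

Finally, put $t_n=\sqrt{2\sigma_n}\in(0,1]$. By (11), $\|\varphi'(x_n)\|\le t_n$. So for every $y$,
$$f_{t_n}(x_n,y)\ge-t_n(\|y\|+\|x_n\|)+t_n(\|y\|-\|x_n\|)=-2t_n\|x_n\|.$$
By Lemma 1.1, $\{x_n\}$ is approximating for (VEP), and it has no convergent subsequence. □

**Corollary 2.1.** *Let $C^{*0}$ be norm compact, as is the case when $2\le\dim Z<\infty$.*

*(i) (T) holds if and only if $X_0$ has both (W) and (P).*

*(ii) (T$_1$) holds if and only if $X_0$ has (W).*

*(iii) If (W) and (P) hold and $h$ is admissible, then (VEP) is LP well-posed if and only if every $(EP_\lambda)$ is LP well-posed.*

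**Proof.** Parts (i) and (ii) follow from Theorems 2.1–2.3.

For (iii), it remains to prove the "only if" direction. Let (VEP) be LP well-posed and assume $0\in X_0$. An approximating sequence for $(EP_\lambda)$ is approximating for (VEP). So it suffices to show that $\Lambda=\{\lambda:\bar X_\lambda\ne\emptyset\}$ equals $C^{*0}$.

The set $\Lambda$ is nonempty and norm closed, because $\bar X$ is nonempty and compact. Let $\lambda_n\to\lambda\in\Lambda$ in norm, and let $u_n$ solve the problem with bifunction $\lambda_nh$ on $X_0\cap nB$. By Lemma 2.2, $\{u_n\}$ is bounded. For large $n$ we thus have $\|u_n\|<n$, and convexity gives $u_n\in\bar X_{\lambda_n}$. So $\Lambda$ is also open in the connected set $C^{*0}$, and $\Lambda=C^{*0}$. □

We turn to cones whose dual base is not norm compact. Part (i) below is proved by the argument of [14].

**Theorem 2.4.**

*(i) If $X_0$ is locally compact in norm, then (T) holds for every $C$.*

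*(ii) Let $X$ be a Hilbert space. Suppose that $X_0$ is not locally compact in norm and that $C^{*0}$ is not norm compact. Then there is an admissible $h$ such that all the problems $(EP_\lambda)$ are LP well-posed and have the same unique solution, but (VEP) is not LP well-posed.*

**Proof.** (i) Assume $0\in X_0$. By scaling toward $0$, bounded subsets of $X_0$ are relatively compact. So it suffices to show that an approximating sequence $\{x_n\}$ is bounded when all the problems $(EP_\lambda)$ are LP well-posed.

Otherwise, we may assume that $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to d\ne0$ in norm. Take $\lambda_n$ as in (3), a weak\* cluster point $\lambda$ of $\{\lambda_n\}$, and $\bar x\in\bar X_\lambda$. Inequality (2) holds with $\delta_n=\epsilon_n$, and now $w_n\to\bar x+td$ in norm. Hence
$$\limsup_n\lambda_n\big(h(y,\bar x+td)-h(y,\bar x)\big)\le0\quad\forall y\in X_0.$$
It follows that $\lambda h(y,\bar x+td)\le\lambda h(y,\bar x)\le0$. So $\bar X_\lambda$ contains a ray, a contradiction.

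(ii) *Step 1: the criteria.* There are $c>0$ and $\lambda_n\in C^{*0}$ whose mutual distances exceed $3c$. The same is true of their restrictions to a suitable separable subspace $Z_0$. Pass to a subsequence converging pointwise on $Z_0$ to some $\mu\in Z_0^*$. After discarding at most one term, we find $z_n\in Z_0$ with $\|z_n\|\le1$ and $(\lambda_n-\mu)(z_n)\ge c$. Put
$$\zeta_{n,j}=2^{-j}\big(z_j-\lambda_n(z_j)e\big)\quad(1\le j<n),\qquad\zeta_{n,n}=z_n-\lambda_n(z_n)e.$$
Then $\lambda_n(\zeta_{n,j})=0$ and $\sup_n\sum_{j\le n}\|\zeta_{n,j}\|^2<\infty$. Moreover, the numbers $\kappa_n(\lambda)=\max_{j\le n}|\lambda(\zeta_{n,j})|$ satisfy
$$\liminf_n\kappa_n(\lambda)>0\quad\forall\lambda\in C^{*0}.\tag{12}$$
Indeed, if $\lambda(z_j)\ne\mu(z_j)$ for some $j$, then $\lambda(\zeta_{n,j})\to2^{-j}(\lambda-\mu)(z_j)\ne0$. Otherwise $|\lambda(\zeta_{n,n})|\ge c$ for all $n$.

*Step 2: the bifunction.* After a translation, $X_0$ contains $0$ and a weakly null sequence bounded away from $0$. A subsequence is equivalent to an orthonormal sequence. Changing to an equivalent inner product, we may assume that it is orthonormal. Label its terms $u_n$, $w^+_{n,j}$ and $w^-_{n,j}$, where $1\le j\le n$.

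Let $W=\overline{\operatorname{conv}}\,\{0,u_1,u_2,\dots\}$, and define
$$\varphi(x)=d_W(x)^2+\sum_n\frac{\langle x,u_n\rangle^2}{n},\qquad\beta(x,y)=\sum_n\sum_{j\le n}\langle x,u_n\rangle\,\langle y,w^+_{n,j}-w^-_{n,j}\rangle\,\zeta_{n,j}.$$
By the Cauchy-Schwarz inequality, $\beta$ is a bounded bilinear mapping into $Z$. Therefore
$$h(x,y)=\beta(x,y)-\beta(y,x)+(\varphi(y)-\varphi(x))e$$
is admissible. For every $y$,
$$\lambda_nh(u_n,y)=\varphi(y)-1/n\ge-1/n.$$
So the orthonormal sequence $\{u_n\}$ is approximating, and (VEP) is not LP well-posed.

*Step 3: the scalar problems.* Fix $\lambda\in C^{*0}$. Since $\lambda h(0,y)=\varphi(y)\ge0$, the point $0$ solves $(EP_\lambda)$. Let $\{x_k\}$ be approximating for $(EP_\lambda)$, with $\epsilon_k\le1$.

Taking $y=0$ gives $\varphi(x_k)\le\epsilon_k$. Hence $d_W(x_k)\to0$, and $\langle x_k,u_n\rangle\to0$ for each $n$. Taking $y=\sqrt{\epsilon_k}\,w^\pm_{n,j}\in X_0$, for which $\varphi(y)=\epsilon_k$ and $\beta(y,x_k)=0$, gives
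$$\kappa_n(\lambda)\,|\langle x_k,u_n\rangle|\le2\sqrt{\epsilon_k}.$$
Together with (12), these facts show that $\sup_n|\langle x_k,u_n\rangle|\to0$.

Let $v_k$ be the point of $W$ nearest to $x_k$. Its coordinates are nonnegative and have sum at most $1$. Therefore
$$\|v_k\|^2\le\sup_n\langle v_k,u_n\rangle\le\sup_n|\langle x_k,u_n\rangle|+d_W(x_k)\to0.$$
Thus $x_k\to0$. So $(EP_\lambda)$ is LP well-posed and $\bar X_\lambda=\{0\}$. □

Combining Theorem 2.4 with Corollary 2.1 gives the full answer in Hilbert spaces.

**Corollary 2.2.** *Let $X$ be a Hilbert space. Then $(X_0,C)$ has property (T) if and only if one of the following holds:*

*(a) $X_0$ is locally compact in norm;*

*(b) $C^{*0}$ is norm compact, and $X_0$ has (W) and (P).*

*Property (T$_1$) is characterized in the same way, with (P) omitted.*

**Example 2.1.** Let $2\le\dim Z<\infty$. In (iii)–(v), the space is $\mathbb R\times\ell_2$.

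(i) Every bounded $X_0$ has (W) and (P), so (T) holds.

(ii) If $\dim X=\infty$, then $X_0=X$ fails (W), so (T$_1$) fails. The positive cone of $\ell_2$ also fails (W). It has (P), because a nonnegative sequence in $\ell_2$ that is dominated coordinatewise by a convergent sequence is relatively compact.

(iii) The paraboloid $\{(s,\xi):\|\xi\|^2\le s\}$ satisfies $y/\|y\|\to(1,0)$ as $\|y\|\to\infty$ within the set. This gives (W) and (P), so (T) holds.

(iv) The cone $\{(s,\xi):\xi\ge0,\ \sum\xi_i\le s\}$ has (W), since $\|(s,\xi)\|\le\sqrt2\,s$ on it. It has (P) by the domination argument in (ii). So (T) holds.

(v) The cones $\{(s,\xi):\sum|\xi_i|\le s\}$ and $\{(s,\xi):\|\xi\|\le s\}$ have (W) for the same reason. They fail (P), since $(1,u_n)+\frac1n(n,-nu_n)=(2,0)$ for the unit vectors $u_n$. On these cones (T$_1$) holds and (T) fails.

In particular, (W) and (P) are independent. The cones in (v) have barrier cones with nonempty interior, so that customary assumption does not suffice for (T).

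**Remark 2.1.** In [14], $h$ need only be defined on $X_1\times X_1$ for a closed convex set $X_1\supseteq X_0$. Our three counterexamples restrict to every such $X_1$, because their nonconvergent approximating sequences are feasible. Step 3 of Theorem 2.1 does use that $h$ is defined on a neighborhood of the solutions. We make no claim for nonreflexive spaces, and we do not know whether Theorem 2.4(ii) holds in every reflexive space.

## References

[1] S. Adly, E. Ernst and M. Théra, Well-positioned closed convex sets and well-positioned closed convex functions, Journal of Global Optimization, 29 (2004), 337-351.

[2] F. Albiac and N.J. Kalton, Topics in Banach Space Theory, Springer, New York, 2006.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, The Mathematics Student, 63 (1994), 123-145.

[4] A. Brøndsted and R.T. Rockafellar, On the subdifferentiability of convex functions, Proceedings of the American Mathematical Society, 16 (1965), 605-611.

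[5] S. Deng, Coercivity properties and well-posedness in vector optimization, RAIRO Operations Research, 37 (2003), 195-208.

[6] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, Banach Space Theory, Springer, New York, 2011.

[7] F. Flores-Bazán, Existence theorems for generalized noncoercive equilibrium problems: the quasi-convex case, SIAM Journal on Optimization, 11 (2000), 675-690.

[8] X.X. Huang, Y.P. Fang and X.Q. Yang, Characterizing the nonemptiness and compactness of the solution set of a vector variational inequality by scalarization, Journal of Optimization Theory and Applications, 162 (2014), 548-558.

[9] E.S. Levitin and B.T. Polyak, Convergence of minimizing sequences in conditional extremum problems, Soviet Mathematics Doklady, 7 (1966), 764-767.

[10] S.J. Li and M.H. Li, Levitin-Polyak well-posedness of vector equilibrium problems, Mathematical Methods of Operations Research, 69 (2009), 125-140.

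[11] J.W. Peng, Y. Wang and L.J. Zhao, Generalized Levitin-Polyak well-posedness of vector equilibrium problems, Fixed Point Theory and Applications, 2009, Article ID 684304.

[12] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Springer, Berlin, 1993.

[13] A.N. Tykhonov, On the stability of the functional optimization problem, USSR Computational Mathematics and Mathematical Physics, 6 (1966), 28-33.

[14] G. Wang, Further study on the Levitin-Polyak well-posedness for vector equilibrium problems, Applied Mathematical Sciences, 4 (2010), 1811-1817.

[15] R.Y. Zhong, N.J. Huang and Y.J. Cho, Boundedness and nonemptiness of solution sets for set-valued vector equilibrium problems with an application, Journal of Inequalities and Applications, 2011, Article ID 936428.
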